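# Polynomial Nash Planning in General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to play an $\varepsilon$-Nash equilibrium of a general-sum stochastic game with arbitrarily many states. The best bound we know of is that of sparse sampling (Kearns, Mansour and Singh, UAI 2000). It is $\widetilde O(\varepsilon^{-2H})$ for horizon $H$, and quasi-polynomial in $1/\varepsilon$ for discounted games. Faster methods for Markov decision processes need the value to be a Lipschitz function of the payoffs, whereas equilibrium payoffs are not even continuous.

We first show that subgame-perfect play does require $\varepsilon^{-\Omega(H)}$ calls. Our main result is that Nash play does not. For fixed action sets, we give a planner that makes an optimal $\widetilde O(\varepsilon^{-2})$ calls for every fixed horizon, and $\mathrm{poly}(1/\varepsilon)$ calls for every fixed discount factor. As with sparse sampling, the players share one run of the planner, and its randomness is public. The planner promises the players a rough estimate of their continuation payoffs. It then thins its own future refinements at random so that the promise comes true in expectation.

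## 1 Introduction

Planning with a simulator is a basic task in reinforcement learning. An agent may sample transitions of its environment and must then act nearly optimally. Kearns, Mansour and Ng [KMN02] showed that the number of samples need not depend on the number of states. Their sparse sampling algorithm grows a look-ahead tree of depth $H$, with about $\varepsilon^{-2}$ successors for each action at each node. Kearns, Mansour and Singh [KMS00] extended it to Nash equilibria of general-sum stochastic games.

The drawback of sparse sampling is that the horizon appears in the exponent of $1/\varepsilon$. In discounted problems $H$ grows like $\log(1/\varepsilon)$, so the cost is not polynomial in $1/\varepsilon$. Obtaining a polynomial bound has been a long-standing goal [GVM16, GDMMV19]. It has been reached for entropy-regularized decision processes and zero-sum games [GDMMV19], and for unregularized decision processes [BJKK23].

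All of these results use the fact that a small error in the continuation payoffs causes a small error in the value. This fails in general-sum games. A tiny change in one player's payoffs can flip her action, which can change another player's payoff by a constant. To our knowledge, the bound of [KMS00] has not been improved.

**Problem Formulation.** We use the following model.

**Definition 1** (Game and Simulator). A game has $n$ players with finite action sets $A_i$, where $|A_i|\ge2$, a standard Borel state space, a horizon $H$ and a start state $s_1$. We write $A=\prod_iA_i$ and $K=|A|$. With $h$ steps remaining, joint action $a$ in state $s$ produces a reward vector $r\in[0,1]^n$ and a next state $s'$, with joint law $P_h(\cdot\mid s,a)$. Each player maximizes her expected total reward. A *simulator call* on $(h,s,a)$ returns an independent draw from $P_h(\cdot\mid s,a)$.

A *planner* has access to $P$ only through the simulator and the play itself. At step $t$ it sees the state $s_t$, makes calls, tosses coins, and announces a mixed action $x_i$ for each player. A player *follows* the planner by drawing her action privately from $x_i$. The joint action, the rewards and the next state are then revealed.

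The *transcript* $\tau_t$ records everything up to the arrival at $s_t$, including the planner's coins and calls. A player who deviates knows the game and sees the planner's work as it happens.

**Definition 2** (Nash and Perfect Planners). Let $\mathrm{gain}(\tau_t)$ be the largest increase in expected future reward, given $\tau_t$, that one player can obtain by deviating from step $t$ onwards while the others follow.

- A planner is *$\varepsilon$-Nash* if $\mathrm{gain}(\tau_1)\le\varepsilon$ in every game.
- It is *$\varepsilon$-perfect* if, in every game and whatever the players do, almost surely $\mathrm{gain}(\tau_t)\le\varepsilon$ for all $t$.

The question we address is the following.

> **(Q)** *Is there an $\varepsilon$-Nash planner for general-sum games in which the exponent of $1/\varepsilon$ does not grow with the horizon? For discounted games, do $\mathrm{poly}(1/\varepsilon)$ calls suffice?*

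| Result | Fixed $K$ and horizon $H$ | Fixed $K$ and discount $\gamma$ |
|---|---|---|
| $\varepsilon$-Nash, sparse sampling [KMS00] | $\widetilde O(\varepsilon^{-2H})$ | $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ |
| $\varepsilon$-perfect, any planner (Theorem 4) | $\Omega(\varepsilon^{-(H-1)})$ | |
| $\varepsilon$-Nash (Theorem 5, Corollary 6) | $\widetilde O(\varepsilon^{-2})$ | $(1/\varepsilon)^{O(1)}$ |

*Table 1: Simulator calls in general-sum games. $\widetilde O$ hides powers of $\log(1/\varepsilon)$.*

**Shared Randomness.** An $\varepsilon$-Nash planner implements an approximate Nash equilibrium of the game extended with public randomization. This is a standard extension for dynamic games [HRR95], and it involves no private recommendations. The players of sparse sampling also share a single run. Some sharing is necessary, because approximate equilibria cannot be selected continuously. Appendix F gives the short proof.

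**Proposition 3** (Sharing is Necessary). *Let $n=2$, $|A_i|=2$ and $H=1$. Suppose that each player chooses her action using her own coins and a bounded number of her own simulator calls. Then in some game the resulting profile is not a $\frac1{200}$-Nash equilibrium.*

**Contributions and Techniques.** We answer both parts of (Q) affirmatively. We begin with the reason why sparse sampling cannot simply be made faster. It solves each subgame afresh and is therefore $\varepsilon$-perfect, and this property is expensive.

**Informal Theorem 1** (Cost of Perfect Planning). *Every $\varepsilon$-perfect planner makes $\Omega(1/\varepsilon)^{H-1}$ calls, even with two players who have two actions each.*

In particular, the bound holds for every planner that keeps no memory between steps and is $\varepsilon$-Nash from every state and every remaining horizon. Our planner remembers what it has promised.

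**Informal Theorem 2** (Nash Planning using Thinning). *For every constant $\xi>0$, there is an $\varepsilon$-Nash planner that makes $(K\cdot\mathrm{polylog}\,K)^H\,\varepsilon^{-2-\xi}$ calls.*

Even with one player, $\Omega(\varepsilon^{-2})$ calls are needed to compare two Bernoulli rewards, and $2^{\Omega(H)}$ calls are needed by [KMN02].

Our equilibrium does not rely on punishments. Whatever the players do, the play is unlikely to reach a subgame in which someone can gain much by deviating. Thus the cost in Informal Theorem 1 comes from unlikely histories.

**Technical Overview.** We start from multilevel Monte Carlo [Gil08]. Let $w_\ell(s')$ be the payoff vector of a plan of accuracy $\varepsilon_\ell$ at a successor state $s'$, where $\varepsilon_\ell$ decreases geometrically. One estimates the mean of each increment $D_\ell=w_\ell-w_{\ell-1}$ from $N_\ell$ samples, using few samples at the fine and expensive levels. In a decision process $|D_\ell|=O(\varepsilon_{\ell-1})$, so level $\ell$ contributes an error of $O(\varepsilon_{\ell-1}/\sqrt{N_\ell})$. In a general-sum game, $D_\ell$ can have constant size at every level.

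Our first idea recovers the same error bound for increments of any size. Suppose that $D_\ell\in\{0,1\}$ has unknown mean $p$. From $N$ samples we can find a number $q$ with $p-O(N^{-1/2})\le q\le p$. We *promise* that the mean increment will be $q$.

When the play reaches a state with $D_\ell=1$, we upgrade from the coarse plan to the fine plan only with probability $q/p$. The promise is now exactly true. With probability $O(N^{-1/2})$ we have refused an upgrade and are left with accuracy $\varepsilon_{\ell-1}$. The resulting error is $O(\varepsilon_{\ell-1}/\sqrt N)$, as before. For vector increments, Helly's theorem supplies a promise that can be kept in this way.

The second idea removes the need to know $p$. We place the real successor in a batch of simulated ones and choose acceptance probabilities that meet the promise exactly on the batch. By exchangeability, the promise is met in expectation for the real successor.

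The third idea concerns confidence. Making every recursive promise reliable would cost a factor $\log(1/\varepsilon)$ per step of look-ahead, which is super-polynomial in discounted games. We instead let recursive promises fail with moderate probability, and we choose each promise so that it survives the deletion of the failed ones below it. Whether a promise has this robustness can be checked without any nested checks. The checks are run only when the real play advances.

### 1.1 Related Work

**Planning in Large State Spaces.** TrailBlazer [GVM16] has problem-dependent guarantees for decision processes. SmoothCruiser [GDMMV19] makes $\widetilde O(\varepsilon^{-4})$ calls in entropy-regularized decision processes and zero-sum games, and [Dam26] develops a second-order version of this approach. Multilevel methods give polynomial bounds for Bellman equations [BJKK23] and nearly optimal rates for nested expectations of fixed depth [SW23]. These methods require Lipschitz or smooth backups. The planner of [LI26] avoids an exponential dependence on the horizon under overlap conditions on the transitions.

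**General-Sum Stochastic Games.** The closest work is [KMS00], which treats two players. Bounds for tabular games, such as those of [LYBJ21], are polynomial in $H$ and $1/\varepsilon$ but grow with the number of states. Describing equilibria by promised continuation payoffs is a classical idea [APS90]. It has been used to compute sets of equilibrium payoffs in known stochastic games [MG07]. We compute individual promises and never approximate these sets.

**Exact Corrections from Samples.** Hiding a real draw among simulated replicas to obtain an exact identity is a technique from Bayesian mechanism design [HKM11]. Thinning transitions according to a learned estimate, without letting the estimation error bias the output, is used for perfect sampling in [FKT22]. Reweighting a sample to match a prescribed mean is known in survey sampling as calibration [DS92].

**Depth and Broadcasting.** The sets from which we choose promises are a robust variant of zonoid trimmed regions [KM97]. We show that they are nonempty by adapting the usual proof of the centerpoint theorem [Rad46]. Our lower bound embeds broadcasting on a tree [EKPS00] into a game and uses a contraction estimate from [BKMP05], which we reprove.

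### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. For a finite measure $\nu$ on $\mathbb R^n$, we put
$$\nu_\lambda(t)=\nu\{z:\langle\lambda,z\rangle>t\},\qquad \mathrm{dist}(\nu,\nu')=\sup_{\lambda\in\mathbb R^n,\ t>0}|\nu_\lambda(t)-\nu'_\lambda(t)|.$$
We count only simulator calls. We allow exact real arithmetic and fix a Borel rule that selects a Nash equilibrium of each one-shot game.

## 2 The Cost of Perfect Planning

At a state with $h$ steps remaining, sparse sampling draws $\mathrm{poly}(H,\log K)\cdot\widetilde O(\varepsilon^{-2})$ successors for each joint action and solves each of them recursively. It averages the results into a one-shot game and announces an equilibrium of that game. The next theorem shows that, for perfect planning, its exponent $2H$ is optimal up to a constant factor.

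**Theorem 4** (Cost of Perfect Planning). *Let $H\ge2$ and $0<\varepsilon\le2^{-10}$. Every $\varepsilon$-perfect planner for games with two players and two actions each makes, in the worst case, at least $\frac14(256\varepsilon)^{-(H-1)}$ calls before its first announcement.*

In the hard game the players move in turn, and each is paid for predicting the next move. A bias of order $\sqrt\varepsilon$ in the next move forces the current move. Backward induction repeats this amplification at every step. The first move must therefore reveal a signal of size $O(\sqrt\varepsilon)^{H-1}$ in the final rewards. The proof is in Appendix B.

## 3 Nash Planning using Thinning

We now state the main result. It is proved in Appendix C, together with its corollary.

**Theorem 5** (Nash Planning using Thinning). *For every $\varepsilon\in(0,1)$, Algorithm 4 is an $\varepsilon$-Nash planner. During the whole play it makes at most*
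$$\frac{K^H}{\varepsilon^2}\left(C\log_2K\cdot\Big(1+\frac{\ln(1/\varepsilon)}{H}\Big)\right)^{10H}$$
*simulator calls. Moreover, whatever the players do, $\Pr[\max_t\mathrm{gain}(\tau_t)\ge\varepsilon/\delta]\le\delta$ for every $\delta\in(0,1)$.*

Informal Theorem 2 follows because $(1+\ln(1/\varepsilon)/H)^{10H}\le(10/\xi)^{10H}\varepsilon^{-\xi}$ for $0<\xi\le10$.

**Corollary 6** (Discounted Games). *Infinite-horizon games with discount factor $\gamma\in(0,1)$ have an $\varepsilon$-Nash planner that makes $\big(\frac{2}{\varepsilon(1-\gamma)}\big)^{O(\log K/(1-\gamma))}$ calls.*

The planner uses the following parameters:
$$\Lambda=8n+16,\qquad \theta=\frac{H}{H+\ln(1/\varepsilon)},\qquad b(h,L)=H\Big(\frac{3\Lambda}{\theta}\Big)^h\Big(\frac{e^\theta}{\Lambda}\Big)^L,$$
$$L^\star=\min\{L\in\mathbb N: b(H,L)\le\varepsilon/4\},\qquad \zeta=\Lambda^{-2L^\star}.$$
The number $b(h,L)$ will bound the error of a plan of level $L$ with $h$ steps remaining.

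**Promises That Can Be Kept.** The mean of a measure $\nu$ in direction $\lambda$ equals $\int_0^\infty(\nu_\lambda(t)-\nu_{-\lambda}(t))\,dt$. We trim the two tails in this formula by different amounts. For $\rho>0$ and $m\in\{0,\dots,4\}$, the *core* $\mathcal C^m_\rho(\nu)$ is the set of all $q\in\mathbb R^n$ such that, for every $\lambda\in\mathbb R^n$,
$$\langle\lambda,q\rangle\le\int_0^\infty\Big[\big(\nu_\lambda(t)-(8-m)\rho\big)_+-\big(\nu_{-\lambda}(t)-(8n+8+m)\rho\big)_+\Big]dt. \tag{1}$$
The index $m$ counts how many times we have passed between a sample and its population. The next lemma is proved in Appendix E.

**Lemma 7** (Properties of Cores). *Let $\nu,\nu'$ be probability measures on $[-H,H]^n$.*

*(i) If $\nu$ has finite support, then $\mathcal C^0_\rho(\nu)$ is a nonempty compact convex subset of $[-H,H]^n$.*

*(ii) If $\mathrm{dist}(\nu,\nu')\le\rho$ and $m\le3$, then $\mathcal C^m_\rho(\nu)\subseteq\mathcal C^{m+1}_\rho(\nu')$.*

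*(iii) Let $\nu$ be the empirical measure of $z_1,\dots,z_M$ and let $q\in\mathcal C^4_\rho(\nu)$. Let $g\in[0,1]^M$ satisfy $\frac1M\sum_k(1-g_k)\le4\rho$. Then there is $f\in\mathbb R^M$ with*
$$0\le f_k\le g_k\ \text{ for all }k,\qquad \frac1M\sum_kf_kz_k=q,\qquad \frac1M\sum_k(1-f_k)\le\Lambda\rho. \tag{2}$$

**Planning Phase.** A *plan* $\pi$ consists of a horizon $h$, a state $s$, a level $L\le L^\star$, a profile of mixed actions $x(\pi)$ and a promise $w(\pi)\in[0,h]^n$. If $h=0$ or $L=0$, the plan is *null*: its promise is $0$ and its profile is uniform. Otherwise it also stores a vector $q_{a,\ell}\in[-H,H]^n$ for each $a\in A$ and $\ell\in[L]$.

Fix $h\ge1$, $s$ and $L\ge1$. With $c_0$ the constant of Fact 1 in Appendix A, put
$$\rho_\ell=\Lambda^{-(L-\ell+1)},\qquad N_\ell(\delta)=\Big\lceil c_0\,\rho_\ell^{-2}\Big(n+\ln\frac{2^{L-\ell+1}K}{\delta}\Big)\Big\rceil .$$
Note that $N_1(\delta)\ge\dots\ge N_L(\delta)$.

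A *ladder* for the joint action $a$ consists of a draw $(r,s')\sim P_h(\cdot\mid s,a)$ and of the *rungs*
$$\pi_\ell=\mathsf{Plan}(h-1,s',\ell,\rho_\ell/2),\qquad \ell\in[L].$$
The rungs are computed independently given $(r,s')$. The increments of the ladder are
$$D_\ell=Y_\ell-Y_{\ell-1}\in[-H,H]^n,\qquad\text{where } Y_0=0\ \text{ and }\ Y_\ell=r+w(\pi_\ell).$$
Let $\mu_{a,\ell}$ be the law of $D_\ell$. To draw from it, we build only the first $\ell$ rungs. The notation suppresses the dependence on $(h,s,L)$.

---
**Algorithm 1: $\mathsf{Plan}(h,s,L,\delta)$**

1. If $h=0$ or $L=0$, return the null plan for $(h,s,L)$.
2. For each $a\in A$ and $\ell\in[L]$, form the empirical measure $\widehat\mu_{a,\ell}$ of $N_\ell(\delta)$ independent draws from $\mu_{a,\ell}$. Let $q_{a,\ell}$ be the point of least Euclidean norm in $\mathcal C^0_{\rho_\ell}(\widehat\mu_{a,\ell})$.
3. Let $Q(a)$ be the vector $\sum_\ell q_{a,\ell}$ with each coordinate clipped to $[0,h]$.
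4. Let $x$ be a Nash equilibrium of the one-shot game $Q$, and let $w=\mathbb E_{a\sim x}Q(a)$.
5. Return $(h,s,L,x,w,(q_{a,\ell}))$.
---

The recursion is on $h$, and the laws $\mu_{a,\ell}$ do not depend on the argument $\delta$.

We call a plan *sound* if it is null, or if $q_{a,\ell}\in\mathcal C^3_{\rho_\ell}(\mu_{a,\ell})$ for all $a$ and $\ell$. This condition does not refer to the soundness of any other plan. For this reason the following test never calls itself.

---
**Algorithm 2: $\mathsf{Verify}(\pi)$**

1. If $\pi$ is null, accept.
2. For each $a$ and $\ell$, form the empirical measure $\widetilde\mu_{a,\ell}$ of $N_\ell(\zeta)$ fresh draws from $\mu_{a,\ell}$.
3. Accept if and only if $q_{a,\ell}\in\mathcal C^2_{\rho_\ell}(\widetilde\mu_{a,\ell})$ for all $a$ and $\ell$.
---

**Thinning Phase.** After the players act, the planner builds a ladder on the real outcome and decides how far to climb it.

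---
**Algorithm 3: $\mathsf{Update}(\pi,a,r,s')$**, where $\pi$ has parameters $(h,s,L)$ with $h\ge1$

1. If $L=0$, return the null plan for $(h-1,s',0)$.
2. Put $M_\ell=N_\ell(\zeta)$. Let item $1$ be the real outcome $(r,s')$. Draw items $2,\dots,M_1$ from $P_h(\cdot\mid s,a)$. Set $f_0(k)=1$ for every item $k$.
3. For $\ell=1,\dots,L$:
   - For each item $k\le M_\ell$, build its rung $\ell$, record the increment $D_\ell(k)$, and run $\mathsf{Verify}$ on the rung.
   - Set $g_k=f_{\ell-1}(k)$ if the rung is accepted, and $g_k=0$ otherwise.
   - Let $f_\ell$ be the solution of least Euclidean norm of (2), with $M=M_\ell$, $z_k=D_\ell(k)$, $q=q_{a,\ell}$ and $\rho=\rho_\ell$. If (2) is infeasible, set $f_\ell=0$.
4. Draw $J\in\{0,\dots,L\}$ with $\Pr[J\ge\ell]=f_\ell(1)$ for every $\ell$.
5. If $J\ge1$, return rung $J$ of item $1$. Otherwise return the null plan for $(h-1,s',0)$.
---

Step 4 is well defined because $1=f_0(1)\ge f_1(1)\ge\dots\ge f_L(1)\ge0$. The complete planner is as follows.

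---
**Algorithm 4: Nash Planning using Thinning**

1. At step $1$, compute $\pi^{(1)}=\mathsf{Plan}(H,s_1,L^\star,\zeta)$ and announce $x(\pi^{(1)})$.
2. At step $t\ge2$, compute $\pi^{(t)}=\mathsf{Update}(\pi^{(t-1)},a_{t-1},r_{t-1},s_t)$ and announce $x(\pi^{(t)})$.
---

The main step of the analysis shows that an update keeps the promise and rarely loses many levels.

**Lemma 8** (Promise Keeping). *Let $\pi$ be a sound plan with parameters $(h,s,L)$ that is not null. Let $a\in A$, $(r,s')\sim P_h(\cdot\mid s,a)$ and $\pi'=\mathsf{Update}(\pi,a,r,s')$. Let $Y_0,\dots,Y_L$ belong to the ladder of item $1$. Then:*

*(i) $\big\|\mathbb E\,Y_J-\sum_\ell q_{a,\ell}\big\|_\infty\le3LH\zeta$.*

*(ii) There is an event $\mathcal G$ of probability at least $1-(L+3)\zeta$ on which $\pi'$ is sound, and $\Pr[J=\ell,\ \mathcal G]\le\Lambda^{\ell+1-L}$ for $0\le\ell\le L$.*

*Proof Sketch.* By Lemma 7, all the systems (2) are feasible with high probability. Item $1$ is exchangeable with the other items of each batch. Hence the equality in (2) gives $\mathbb E[f_\ell(1)D_\ell(1)]\approx q_{a,\ell}$, and summing over $\ell$ gives (i). In the same way, the last inequality in (2) bounds the probability of stopping below a given rung. The full proof is in Appendix D. ∎

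Lemma 8 holds for every joint action, including those that a deviation produces. The one-shot game $Q$ therefore describes the players' real incentives, up to the expected error of the next plan and a negligible term. Theorem 5 follows by induction on the horizon.

## 4 Conclusion

For a fixed horizon, Nash planning in general-sum games has the same exponent of $1/\varepsilon$ as estimating a mean. For perfect planning, the exponent grows linearly with the horizon. Three questions remain open.

First, the exponent for perfect planning lies between $H-1$ and $2H$, and we do not know its value.

Second, our equilibrium uses public lotteries drawn during the play. Proposition 3 shows that the players must share something, but it does not show that these lotteries are needed. Can the bound of Theorem 5 be attained when all the planner's randomness is revealed before the play begins?

Third, we have bounded only simulator calls. Solving the one-shot games is computationally hard in general, and the factor $K^H$ is exponential in the number of players. For correlated equilibria it may be possible to avoid both costs while keeping our dependence on $\varepsilon$.

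## A Preliminaries

We use three standard facts. The first is uniform convergence for halfspaces, which have VC dimension $n+1$.

**Fact 1** (see [LLS01]). There is a universal $c_0\ge1$ such that the following holds for all $\rho,\delta\in(0,1)$. Let $\widehat\mu$ be the empirical measure of $N\ge c_0\rho^{-2}(n+\ln(1/\delta))$ independent draws from a law $\mu$ on $\mathbb R^n$. Then $\Pr[\mathrm{dist}(\widehat\mu,\mu)>\rho]\le\delta$.

**Fact 2** ([Hoe63]). Draw $M$ numbers in $[0,1]$, either independently from one law or without replacement from a finite list. Their average exceeds its expectation by more than $\rho$ with probability at most $e^{-2M\rho^2}$.

**Fact 3** (Helly's Theorem). A family of compact convex subsets of $\mathbb R^n$ has a common point if every $n+1$ of them do.

## B The Proof of Theorem 4 (Cost of Perfect Planning)

Put $d=H-1$, $\omega=16\sqrt\varepsilon\le\frac12$ and $\eta=\omega/32$. Take the complete $M$-ary tree of depth $d$ and give each node $v$ a spin $\sigma_v\in\{\pm1\}$. The root spin is uniform. Each child independently agrees with its parent with probability $(1+\omega)/2$.

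Let $m_v$ be the average spin of the children of $v$. Call $\sigma$ *regular* if $\sigma_vm_v\ge\omega/2$ for every internal node $v$. By Fact 2, regularity fails with probability at most $dM^{d-1}e^{-M\omega^2/8}$. We choose $M$ so large that this is at most $0.01$.

The game has an absorbing state with zero rewards. Its other states are pairs $(v,c)$, where $v$ is a node and $c$ is the previous move. The play starts at the root, where there is no previous move. Player 1 moves at even depths and player 2 at odd depths, and the action of the other player is ignored. When the mover plays $a\in\{\pm1\}$ at $(v,c)$:

- If $v$ is not the root, the other player receives $(1+ca)/2$.
- If $v$ is a leaf, the mover receives $(1+a\sigma_v)/2$. All remaining rewards are zero.
- If $v$ is internal, the play is absorbed with probability $\frac12$. Otherwise it goes to $(v',a)$ for a uniform child $v'$ of $v$.

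**Claim 1** (Moves Follow the Spins). *Let $\sigma$ be regular and let the planner be $\varepsilon$-perfect. Given almost any transcript that arrives at a node $v$, a mover who follows the planner plays $-\sigma_v$ with probability at most $\eta$.*

*Proof.* Call the move $-\sigma_v$ a mistake, and let $p$ be its conditional probability. We use induction from the leaves. At a leaf, playing $\sigma_v$ gains $p$, so $p\le\varepsilon\le\eta$.

Let $v$ be internal. Condition also on the planner's current work and on the joint action, in which the mover plays $a$. Suppose that everyone follows afterwards. The sequence of nodes does not depend on the actions. So if no later mistakes were made, the mover's expected future reward would be $am_v/4$ plus a term that does not depend on $a$.

By the induction hypothesis, the expected number of later mistakes is at most $\sum_{k\ge1}2^{-k}\eta=\eta$. Each mistake affects the rewards of at most two steps. Hence the true expected reward is within $2\eta$ of the mistake-free one. Playing $\sigma_v$ is therefore better than playing $-\sigma_v$ by at least
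$$\sigma_vm_v/2-4\eta\ge\omega/4-\omega/8=\omega/8 .$$
The deviation that plays $\sigma_v$ now and follows afterwards gains at least $p\omega/8$. Thus $p\le8\varepsilon/\omega=\eta$. ∎

**Claim 2** (A Leaf Reveals Little). *Fix the spins of any set of leaves, and let $u$ be a leaf outside this set. Let $p_\pm$ be the probability that $\sigma_u=1$, given these spins and $\sigma_{\rm root}=\pm1$. Then the Kullback–Leibler divergence of $\mathrm{Be}(p_+)$ from $\mathrm{Be}(p_-)$ is at most $\frac{16}3\omega^{2d}$.*

*Proof.* Given the fixed spins, the spins on the path from the root to $u$ form a Markov chain. The probability of a step from $y$ to $y'$ is proportional to $(1+\omega yy')(1+\phi y')$. The second factor, for some $\phi\in[-1,1]$, is proportional to the likelihood of the fixed spins below the lower node. It follows that
$$0\le\Pr[y'=1\mid y=1]-\Pr[y'=1\mid y=-1]=\frac{\omega(1-\phi^2)}{1-\omega^2\phi^2}\le\omega .$$
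In a two-state chain these differences multiply, so $|p_+-p_-|\le\omega^d$. The last step has $\phi=0$, so $p_\pm\in[\frac14,\frac34]$. The divergence is at most $(p_+-p_-)^2/(p_-(1-p_-))$, which gives the claim. ∎

Suppose that the planner makes at most $T$ calls before its first announcement. By Claim 1, a move drawn from that announcement equals $\sigma_{\rm root}$ with probability at least $0.99\cdot\frac{63}{64}>0.97$. So the laws of the planner's view under the two root spins have total variation distance at least $0.94$. By Pinsker's inequality, their divergence is at least $2(0.94)^2$.

Each call can be answered from at most one leaf spin and independent randomness. By the chain rule and Claim 2, the divergence is at most $\frac{16}3T\omega^{2d}$. Therefore $T\ge\frac14\omega^{-2d}=\frac14(256\varepsilon)^{-(H-1)}$. ∎

## C The Proof of Theorem 5 (Nash Planning using Thinning)

Define $U_i(\pi)=B_i(\pi)=0$ for plans of horizon $0$. For other plans, define
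$$U_i(\pi)=\mathbb E_{a\sim x(\pi)}\,\mathbb E[r_i+U_i(\pi')\mid\pi,a],$$
$$B_i(\pi)=\max_{a_i\in A_i}\ \mathbb E_{a_{-i}\sim x_{-i}(\pi)}\,\mathbb E[r_i+B_i(\pi')\mid\pi,a],$$
where $(r,s')\sim P_h(\cdot\mid s,a)$ and $\pi'=\mathsf{Update}(\pi,a,r,s')$.

Given the entire past and the joint action, the law of $(r,\pi')$ depends only on $(\pi,a)$. By backward induction, $U_i(\pi)$ is the expected future reward of player $i$ when everyone follows. Likewise, $B_i(\pi)$ bounds her expected future reward under every unilateral deviation. Also $0\le U_i\le B_i\le h$.

Define the potential
$$\Phi(\pi)=\begin{cases}\min\{H,\,b(h,L)\}&\text{if $\pi$ is sound,}\\ H&\text{otherwise.}\end{cases}$$
Plans of level $0$ have potential $H$.

**Claim 3** (Potential Decreases). *Let $\pi$ have horizon $h\ge1$ and level $L$, with $\Phi(\pi)<H$. For every $a\in A$,*
$$\mathbb E[\Phi(\pi')\mid\pi,a]+3LH\zeta\le\Phi(\pi).$$

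*Proof.* The plan $\pi$ is sound and not null, and $\Phi(\pi)=b(h,L)$. The plan $\pi'$ has level $J$. By Lemma 8(ii), the left side is at most
$$\sum_{\ell=0}^L\Lambda^{\ell+1-L}\,b(h-1,\ell)+(4L+3)H\zeta .$$
Since $1-e^{-\theta}\ge\theta/2$, the sum satisfies
$$\sum_{\ell=0}^L\Lambda^{\ell+1-L}\,b(h-1,\ell)=H\Big(\frac{3\Lambda}\theta\Big)^{h-1}\Lambda^{1-L}\sum_{\ell=0}^Le^{\theta\ell}\le\frac23\,b(h,L).$$
We also have $\zeta\le\Lambda^{-2L}$ and $4L+3\le\Lambda^L$. So the remaining term is at most $H\Lambda^{-L}\le\frac13b(h,L)$. ∎

**Claim 4** (Accuracy of Promises). *For every plan $\pi$ and every player $i$,*
$$w_i(\pi)-\Phi(\pi)\le U_i(\pi)\le B_i(\pi)\le w_i(\pi)+\Phi(\pi).$$

*Proof.* We use induction on $h$. The claim is trivial if $h=0$ or $\Phi(\pi)=H$. Otherwise fix $a\in A$. We have
$$r_i+B_i(\pi')\le (Y_J)_i+\Phi(\pi'),\qquad r_i+U_i(\pi')\ge (Y_J)_i-\Phi(\pi').$$
For $J\ge1$ this is the induction hypothesis. For $J=0$ it holds because $Y_0=0$ and $\Phi(\pi')=H$.

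Put $\bar q=\sum_\ell q_{a,\ell}$. Taking expectations and using Lemma 8(i) and Claim 3, we get
$$\mathbb E[r_i+B_i(\pi')\mid\pi,a]\le\bar q_i+\Phi(\pi),\qquad \mathbb E[r_i+U_i(\pi')\mid\pi,a]\ge\bar q_i-\Phi(\pi).$$
Both expectations lie in $[0,h]$. So both inequalities remain true when $\bar q_i$ is replaced by its clipped value $Q_i(a)$.

Finally, $x(\pi)$ is a Nash equilibrium of $Q$, so
$$\max_{a_i}\mathbb E_{a_{-i}\sim x_{-i}}Q_i(a_i,a_{-i})=\mathbb E_{a\sim x}Q_i(a)=w_i(\pi).$$
Substituting into the definitions of $U_i$ and $B_i$ proves the claim. ∎

**Claim 5** (Equilibrium). *Algorithm 4 is $\varepsilon$-Nash. Whatever the players do, $\Pr[\max_t\mathrm{gain}(\tau_t)\ge\varepsilon/\delta]\le\delta$.*

*Proof.* Put $Z_t=\mathbb E[\Phi(\pi^{(t)})\mid\tau_t]$. By Claim 4,
$$\mathrm{gain}(\tau_t)\le\max_i\mathbb E\big[B_i(\pi^{(t)})-U_i(\pi^{(t)})\mid\tau_t\big]\le2Z_t .$$
The first plan is sound with probability at least $1-\zeta$, by Claim 7(i) in Appendix D. Hence
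$$Z_1\le b(H,L^\star)+H\zeta\le2b(H,L^\star)\le\varepsilon/2,$$
and the planner is $\varepsilon$-Nash.

Claim 3 and the bound $\Phi\le H$ give $\mathbb E[\Phi(\pi')\mid\pi,a]\le\Phi(\pi)$ for every plan of positive horizon and every $a$. So $(Z_t)$ is a nonnegative supermartingale under any behavior of the players. The maximal inequality gives $\Pr[\max_tZ_t\ge\varepsilon/(2\delta)]\le\delta$. ∎

**Claim 6** (Number of Calls). *Put $\kappa=\log_2K$ and $G=C_1K\kappa^4\theta^{-3}$, for a sufficiently large universal constant $C_1$. For $\delta\le\frac12$, $\mathsf{Plan}(h,s,L,\delta)$ makes at most $G^h\Lambda^{2L}e^{\theta L}\ln(1/\delta)$ calls. On a plan of horizon $h$ and level $L$, $\mathsf{Update}$ makes at most $G^h\Lambda^{2L}e^{\theta L}\ln^2(1/\zeta)$ calls.*

*Proof.* We have $1\le n\le\kappa$, so $24\le\Lambda\le24\kappa$. Write $j=L-\ell+1$. Then
$$N_\ell(\delta)\le C\kappa j\Lambda^{2j}\ln(1/\delta),\qquad \ln(2/\rho_\ell)\le C\kappa j .$$
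We prove the first bound by induction on $h$. Null plans cost nothing. By the induction hypothesis, one draw from $\mu_{a,\ell}$ costs at most
$$1+\sum_{\ell'=1}^{\ell}G^{h-1}\Lambda^{2\ell'}e^{\theta\ell'}\cdot C\kappa\,(j+\ell-\ell')\le C\kappa j\,G^{h-1}\Lambda^{2\ell}e^{\theta\ell}.$$
Multiply by $N_\ell(\delta)$ and sum over $a$ and $\ell$. Since $j+\ell=L+1$, the total is at most
$$CK\kappa^2\Lambda^2\,G^{h-1}\Lambda^{2L}e^{\theta L}\ln(1/\delta)\sum_{j\ge1}j^2e^{-\theta(j-1)} .$$
The series is at most $2(1-e^{-\theta})^{-3}\le16\theta^{-3}$. The constants $C$ above do not depend on $C_1$, so a large enough $C_1$ closes the induction.

$\mathsf{Verify}$ makes as many calls as $\mathsf{Plan}$ does with $\delta=\zeta$. In $\mathsf{Update}$, rung $\ell$ is built and verified for $N_\ell(\zeta)$ items. Since $\zeta\le\rho_\ell/2$, this costs at most $2G^{h-1}\Lambda^{2\ell}e^{\theta\ell}\ln(1/\zeta)$ per item. Drawing the items costs fewer than $N_1(\zeta)$ further calls. The same summation gives the second bound. ∎

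Levels never increase during the play. By Claim 6, Algorithm 4 therefore makes at most
$$H\,G^H\Lambda^{2L^\star}e^{\theta L^\star}\ln^2(1/\zeta) \tag{3}$$
calls. The minimality of $L^\star$ gives
$$(\Lambda/e^\theta)^{L^\star-1}<\frac{4H}\varepsilon\Big(\frac{3\Lambda}\theta\Big)^H. \tag{4}$$
Take logarithms in (4), and use $\ln\Lambda-\theta\ge\frac23\ln\Lambda$, $\ln(1/\theta)\le1/\theta$ and $\ln(1/\varepsilon)\le H/\theta$. This yields $L^\star\le CH/\theta$. Together with (4), it follows that
$$e^{\theta L^\star}\le C^H,\qquad \ln(1/\zeta)\le\frac{CH\kappa}\theta,\qquad \Lambda^{L^\star}\le\frac\kappa\varepsilon\Big(\frac{C\kappa}\theta\Big)^H .$$
So (3) is at most
$$C^HK^H\kappa^{6H+4}\,\theta^{-5H-2}\,\varepsilon^{-2}\le K^H(C\kappa/\theta)^{10H}\varepsilon^{-2}.$$
This bound and Claim 5 prove Theorem 5. ∎

*Proof of Corollary 6.* Let $H=\big\lceil\frac1{1-\gamma}\ln\frac2{\varepsilon(1-\gamma)}\big\rceil$. Apply Theorem 5 with accuracy $\varepsilon/2$ to the first $H$ steps, with the reward at step $t$ multiplied by $\gamma^{t-1}$. Afterwards, announce uniform profiles. The discounted reward after step $H$ lies in $[0,\varepsilon/2]$, so the planner is $\varepsilon$-Nash. Since $\ln(2/\varepsilon)\le H$, it makes $K^{O(H)}$ calls, which is the stated bound. ∎

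## D The Proof of Lemma 8 (Promise Keeping)

**Claim 7** (Planning and Verification). *Let $\pi=\mathsf{Plan}(h,s,L,\delta)$, and run $\mathsf{Verify}$ on $\pi$. Then:*

*(i) $\pi$ is sound with probability at least $1-\delta$.*

*(ii) $\pi$ is rejected with probability at most $\delta+\zeta$.*

*(iii) The probability that $\pi$ is accepted but not sound is at most $\zeta$.*

*Proof.* This is trivial for null plans. Otherwise, Fact 1 gives
$$\Pr[\mathrm{dist}(\widehat\mu_{a,\ell},\mu_{a,\ell})>\rho_\ell]\le\delta\,2^{-(L-\ell+1)}/K .$$
By a union bound and Lemma 7(ii), with probability at least $1-\delta$ we have $q_{a,\ell}\in\mathcal C^1_{\rho_\ell}(\mu_{a,\ell})$ for all $a,\ell$. Lemma 7(ii) with $\nu=\nu'$ shows that cores increase with $m$. This gives (i).

Similarly, with probability at least $1-\zeta$, every $\widetilde\mu_{a,\ell}$ is within distance $\rho_\ell$ of $\mu_{a,\ell}$. In that case
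$$\mathcal C^1_{\rho_\ell}(\mu_{a,\ell})\subseteq\mathcal C^2_{\rho_\ell}(\widetilde\mu_{a,\ell})\subseteq\mathcal C^3_{\rho_\ell}(\mu_{a,\ell}).$$
The first inclusion gives (ii), and the second gives (iii). ∎

Now fix $\pi$ and $a$ as in Lemma 8. Let $F_\ell$ be the event that the system (2) at rung $\ell$ is feasible.

**Claim 8** (Exchangeability). *For each $\ell$, the triples $(f_\ell(k),D_\ell(k),\mathbf 1_{F_\ell})$, $k\in[M_\ell]$, are exchangeable.*

*Proof.* For the analysis, give each of the $M_1$ items a full ladder and a verdict of $\mathsf{Verify}$ on every rung. These extended items are independent and identically distributed, because the real outcome has the same law as a simulated one.

A permutation of the first $M_\ell$ items maps each of the sets $[M_1]\supseteq\dots\supseteq[M_\ell]$ to itself. The system (2) is symmetric in the items of its batch. When it is feasible, its solution of least norm is unique. By induction over the rungs $1,\dots,\ell$, permuting the items permutes the coordinates of $f_1,\dots,f_\ell$ in the same way and leaves $F_1,\dots,F_\ell$ unchanged. ∎

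**Claim 9** (Feasibility). *$\Pr[F_1\cap\dots\cap F_L]\ge1-3\zeta$.*

*Proof.* For each $\ell$, consider the following three conditions.

1. The empirical measure of $D_\ell(1),\dots,D_\ell(M_\ell)$ is within distance $\rho_\ell$ of $\mu_{a,\ell}$.
2. Rung $\ell$ is rejected for at most $2\rho_\ell M_\ell$ of the first $M_\ell$ items.
3. If $\ell\ge2$, the average of $1-f_{\ell-1}$ over $[M_\ell]$ exceeds its average over $[M_{\ell-1}]$ by at most $\rho_\ell$.

Each condition fails with probability at most $\zeta2^{-(L-\ell+1)}$. For the first, this is Fact 1. For the second, the verdicts are independent and identically distributed. By Claim 7(ii), each is a rejection with probability at most $\rho_\ell/2+\zeta\le\rho_\ell$, so Fact 2 applies.

For the third, condition on the multiset of values of $f_{\ell-1}$. By Claim 8, its first $M_\ell$ entries are a sample without replacement from this multiset, so Fact 2 applies again.

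Thus all the conditions hold with probability at least $1-3\zeta$. Assume that they do. We prove $F_\ell$ by induction on $\ell$.

For $\ell\ge2$, the event $F_{\ell-1}$ bounds the average of $1-f_{\ell-1}$ over $[M_{\ell-1}]$ by $\Lambda\rho_{\ell-1}=\rho_\ell$. By the third condition, its average over $[M_\ell]$ is at most $2\rho_\ell$. For $\ell=1$, this average is $0$. In both cases the second condition gives
$$\frac1{M_\ell}\sum_k(1-g_k)\le4\rho_\ell .$$
Since $\pi$ is sound, the first condition and Lemma 7(ii) place $q_{a,\ell}$ in the core $\mathcal C^4_{\rho_\ell}$ of the batch. Lemma 7(iii) now gives $F_\ell$. ∎

We can now prove the lemma. By Claim 8 and the equality in (2),
$$\mathbb E[f_\ell(1)D_\ell(1)]=\mathbb E\Big[\frac1{M_\ell}\sum_{k\le M_\ell}f_\ell(k)D_\ell(k)\Big]=\Pr[F_\ell]\,q_{a,\ell}.$$
Since $Y_J=\sum_\ell\mathbf 1\{J\ge\ell\}D_\ell(1)$, we obtain $\mathbb E\,Y_J=\sum_\ell\Pr[F_\ell]\,q_{a,\ell}$. Part (i) follows from Claim 9 and $\|q_{a,\ell}\|_\infty\le H$.

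For part (ii), let $\mathcal G$ be the event that all the $F_\ell$ hold and that every accepted rung of item $1$ is sound. Claims 7(iii) and 9 give $\Pr[\mathcal G]\ge1-(L+3)\zeta$. If $J=\ell\ge1$, then $f_\ell(1)>0$, so rung $\ell$ was accepted. If $J=0$, then $\pi'$ is null. Hence $\pi'$ is sound on $\mathcal G$.

Finally, for $\ell<L$, Claim 8 and the last inequality in (2) give
$$\Pr[J=\ell,\ \mathcal G]\le\mathbb E\big[(1-f_{\ell+1}(1))\mathbf 1_{F_{\ell+1}}\big]\le\Lambda\rho_{\ell+1}=\Lambda^{\ell+1-L}.$$
For $\ell=L$ the bound is trivial. ∎

## E The Proof of Lemma 7 (Properties of Cores)

Every finite measure $\nu$ of bounded support satisfies
$$\Big\langle\lambda,\int z\,d\nu\Big\rangle=\int_0^\infty\big(\nu_\lambda(t)-\nu_{-\lambda}(t)\big)\,dt. \tag{5}$$
When we remove mass from a measure below, we may remove part of an atom.

**Part (i).** The core is an intersection of closed halfspaces. The constraints (1) for $\lambda=\pm e_i$ confine it to $[-H,H]^n$. By Fact 3, it suffices to find a point of this cube that satisfies the constraints of any given directions $\lambda_1,\dots,\lambda_{n+1}$.

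For each $j$, let $\nu^j\le\nu$ consist of mass $\min\{8\rho,1\}$, taken from the points with the largest values of $\langle\lambda_j,z\rangle$. Put $\nu'=\nu-\max_j\nu^j$, where the maximum is taken atom by atom. Then $\nu'\le\nu-\nu^j$ for every $j$, and the total mass removed is at most $(8n+8)\rho$. So for all $j$ and $t>0$,
$$\nu'_{\lambda_j}(t)\le\big(\nu_{\lambda_j}(t)-8\rho\big)_+,\qquad \nu'_{-\lambda_j}(t)\ge\big(\nu_{-\lambda_j}(t)-(8n+8)\rho\big)_+ .$$
The point $\int z\,d\nu'$ lies in the cube. By (5), it satisfies all $n+1$ constraints.

**Part (ii).** We have $\nu'_\lambda(t)\ge\nu_\lambda(t)-\rho$ and $\nu'_{-\lambda}(t)\le\nu_{-\lambda}(t)+\rho$. So replacing $(\nu,m)$ by $(\nu',m+1)$ cannot decrease the integrand in (1).

**Part (iii).** Put $\nu'=\frac1M\sum_kg_k\delta_{z_k}$ and $\beta=(8n+12)\rho$. The measure $\nu'$ is obtained from $\nu$ by removing mass at most $4\rho$. Hence $\nu'_\lambda(t)\ge(\nu_\lambda(t)-4\rho)_+$ and $\nu'_{-\lambda}(t)\le\nu_{-\lambda}(t)$. Since $q\in\mathcal C^4_\rho(\nu)$, for every $\lambda$ we have
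$$\langle\lambda,q\rangle\le\int_0^\infty\Big[\nu'_\lambda(t)-\big(\nu'_{-\lambda}(t)-\beta\big)_+\Big]dt. \tag{6}$$
Consider the compact convex set
$$\mathcal Z=\Big\{\frac1M\sum_kf_kz_k\ :\ 0\le f\le g,\ \ \frac1M\sum_k(g_k-f_k)\le\beta\Big\}.$$
Fix $\lambda$. Remove from $\nu'$ the mass $\min\{\beta,\nu'\{z:\langle\lambda,z\rangle<0\}\}$, taking it from the points with the most negative values of $\langle\lambda,z\rangle$. The first moment of the remaining measure lies in $\mathcal Z$. By (5), its inner product with $\lambda$ equals the right side of (6).

So no hyperplane strictly separates $q$ from $\mathcal Z$, and therefore $q\in\mathcal Z$. The corresponding $f$ satisfies $\frac1M\sum_k(1-f_k)\le4\rho+\beta=\Lambda\rho$. ∎

## F The Proof of Proposition 3 (Sharing is Necessary)

Let the actions be $0$ and $1$. Action $1$ pays player $i$ the amount $(1+a_{-i})/3$. Action $0$ pays an independent Bernoulli reward of unknown mean $p\in[0,1]$. Let $x_i(p)$ be the probability that player $i$ chooses action $1$. It is continuous in $p$, because she makes a bounded number of calls.

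The advantage of action $1$ for player $i$ is $d_i=(1+x_{-i})/3-p$. Her gain from a best response is $(1-x_i)(d_i)_++x_i(-d_i)_+$. Suppose that both gains are at most $\varepsilon=1/200$ for every $p$.

Then $x_1(0)\ge1-3\varepsilon$ and $x_1(1)\le3\varepsilon$. By continuity, there are $p'<p''$ with $x_1(p')=\frac23$ and $x_1(p'')=\frac13$. At either point, $|d_1|\le3\varepsilon$.

At either point we also have $d_2=d_1+(x_1-x_2)/3$. If $|x_1-x_2|\ge\frac1{10}$, player 2 would gain at least $\frac13(\frac1{30}-3\varepsilon)>\varepsilon$. Therefore
$$|3p-1-x_1|\le3|d_1|+|x_1-x_2|<9\varepsilon+\tfrac1{10}<\tfrac16 .$$
This gives $3p'-1>\frac12>3p''-1$, which contradicts $p'<p''$. ∎
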